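\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\FF{\mathbb{F}}
\newcommand{\event}{\mathsf{E}}

\title{On Random Network Coding for Multicast:\\ A Correction and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Consider linear multicast over $\FF_q$ to $d$ sinks in an acyclic
  network, where $\eta$ edges have independent uniform coding
  coefficients, the remaining coefficients are fixed, and some outcome
  lets every sink decode. Tauste Campo and Grant (2007) stated that
  decoding then succeeds with probability at least $(1-1/q)^\eta$. This
  statement is false: the butterfly network violates it over every
  finite field. This paper gives a short proof of the best bound in
  terms of $q$, $d$ and $\eta$ that holds under the same hypotheses.
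  The proof starts from a solution and randomizes one edge at a time.
  It yields the stated bound for $d=1$, the bound $(1-d/q)^\eta$ of Ho
  et al.\ for $d<q$, and a positive bound for $d\geq q$. For all $q$,
  $d$ and $\eta$, equality holds for a suitable network with suitable
  fixed coefficients.
\end{abstract}

\section{Introduction}
Coding at intermediate nodes achieves the max-flow bound for multicast
\cite{AhlCai00}, and linear operations over a finite field suffice
\cite{LiYeu03}. In the algebraic formulation of \cite{KoeMed03}, a
linear code is a solution when the transfer matrix to each sink has
full rank.

A random network code draws some of its coefficients independently and
uniformly from $\FF_q$, and leaves the others fixed. Call an edge
\emph{random} if at least one of its coefficients is drawn, and call
the instance \emph{solvable} if some outcome of the draw is a solution.
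Let $p$ be the probability that all sinks decode all sources. For a
solvable instance with $\eta$ random edges and $d<q$ sinks, Ho et al.\
\cite[Theorem 2]{HoMed06} proved that $p$ is at least
\begin{equation}\label{eq:ho}
  \left(1-\frac{d}{q}\right)^{\eta}.
\end{equation}
The main theorem of Tauste Campo and Grant \cite[Theorem 1]{TauGra07}
asserts that, for every solvable instance and any number of sinks, $p$
is at least
\begin{equation}\label{eq:claim}
  \left(1-\frac{1}{q}\right)^{\eta}.
\end{equation}

\emph{This assertion is false, so it cannot be proved at its stated
strength.} In the butterfly network, let the bottleneck edge carry
$uX_1+vX_2$ with $u,v$ random, and let every other edge forward a
symbol unchanged. One sink also receives $X_1$, and the other also
receives $X_2$. Both decode exactly when $uv\neq0$. The instance is
solvable and $\eta=1$, but $p=(1-1/q)^2<1-1/q$.

This paper proves instead the best bound that the same hypotheses
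allow. For an integer $d\geq0$, write $d=a(q-1)+b$ with integers
$a\geq0$ and $0\leq b<q-1$, and put
\begin{equation}\label{eq:delta}
  \delta_q(d)=\frac{1}{q^{a}}\left(1-\frac{b}{q}\right).
\end{equation}
In particular, $\delta_q(d)=1-d/q$ when $d<q$.

\begin{theorem}\label{thm:main}
  Consider a scalar linear code over $\FF_q$ on an acyclic network with
  $d$ sinks and $\eta$ random edges. Suppose that the random
  coefficients are independent and uniform, and that the instance is
  solvable over $\FF_q$. Then
  \begin{equation}\label{eq:new}
    p\geq\delta_q(d)^{\eta}.
  \end{equation}
  For every prime power $q$ and all $d,\eta\geq1$, equality holds for
  some network, number of sources and choice of fixed coefficients
  satisfying these hypotheses.
\end{theorem}

Since $\delta_q$ is strictly decreasing, (\ref{eq:claim}) is a valid
general bound for one sink, and fails for every $q$ whenever $d\geq2$
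and $\eta\geq1$.

The proof takes a solution and replaces its coefficients by random
ones, edge by edge. At each step, each sink forbids at most one affine
hyperplane. For $d<q$ a union bound finishes the argument. For
$d\geq q$ we use the minimum distance of Reed--Muller codes
\cite{KasLin68}, for which a short proof is included.

The original proof of (\ref{eq:ho}) bounds the degrees of a product of
determinants, applies a refined Schwartz--Zippel argument, and optimizes
over the exponents. Our argument for $d<q$ needs none of these steps.
The closest work for small fields is that of Geil, Matsumoto and Thomsen
\cite{GeiMat08}, who bound $p$ for every $q$ through the leading
monomial of the same product, reduced over $\FF_q$. Their Theorem 5,
with a degree count for each edge, offers another route to
(\ref{eq:new}). We have not seen the closed form for $d\geq q$, or the
equality statement, in the literature.

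Preserving full rank one step at a time is the idea of Jaggi et al.\
\cite{JagSan05}. It underlies the bounds of \cite{BalYan09,GuaFu13} for
codes whose coefficients are all random, where one follows cuts along
disjoint paths. Here a known solution takes the place of the paths and
cuts, and fixed coefficients need no special treatment. The counting
is the familiar argument that minimum distances multiply in a product
code. Finally, Guang and Fu \cite{GuaFu11} computed $p$ for the fully
random butterfly. Their formula already contradicts (\ref{eq:claim}),
although they do not point this out.

Section \ref{sec:model} sets out the model, and Section
\ref{sec:bound} proves (\ref{eq:new}). Section \ref{sec:butterfly}
revisits the example of \cite{TauGra07} and locates the error in that
paper. Section \ref{sec:extremal} constructs networks that attain
(\ref{eq:new}).

\section{Network Coding Model}\label{sec:model}
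We use the delay-free model of \cite{KoeMed03}, as does
\cite{TauGra07}. A directed acyclic graph has $E$ edges, numbered in
ancestral order, each carrying one element of $\FF_q$. The $r$ source
messages form a row vector $X$, and the edge symbols form a row vector
$Y$ satisfying
\begin{equation*}
  Y=XA+YF.
\end{equation*}
Here $A$ is $r\times E$, and $F=(f_{i,j})$ is $E\times E$ and strictly
upper triangular. The \emph{coefficients of edge} $e$ are the entries
in column $e$ of $A$ and of $F$. Those not permitted by the topology
are fixed at zero.

We have $Y=XA(I-F)^{-1}$. Let $B$ be an $r\times E$ zero-one matrix
whose rows select $r$ edges. The symbols on these edges are $XM$, where
\begin{equation*}
  M=A(I-F)^{-1}B^T.
\end{equation*}
A sink decodes if and only if $\det M\neq0$ for some selection of $r$
of its incoming edges. It may have more than $r$ such edges.

The only property of the model that we need is the following
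observation, which is also behind the degree bound of \cite{HoMed06}.

\begin{lemma}\label{lem:affine}
  If $B$ and the coefficients of all edges other than $e$ are held
  fixed, then $\det M$ is an affine function of the coefficients of
  $e$.
\end{lemma}
\begin{IEEEproof}
  Put $G=(I-F)^{-1}$, so that $\det G=1$. Then
  \begin{equation*}
    \begin{bmatrix} A & 0\\ I-F & B^T \end{bmatrix}
    \begin{bmatrix} G & -GB^T\\ 0 & I \end{bmatrix}
    =
    \begin{bmatrix} AG & -M\\ I & 0 \end{bmatrix}.
  \end{equation*}
  Hence $\det M$ equals, up to a constant sign, the determinant of the
  first factor (the Edmonds matrix). The coefficients of $e$ occur in
  just one column of that matrix, and a determinant is linear in each
  column.
\end{IEEEproof}

\section{The Corrected Bound}\label{sec:bound}
We first treat $d<q$. This contains both (\ref{eq:ho}) and the
single-sink case of (\ref{eq:claim}).

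\begin{IEEEproof}[Proof of (\ref{eq:new}) for $d<q$]
  Let $\xi_i$ be the vector of random coefficients of the $i$-th random
  edge, and fix a solution $(s_1,\dots,s_\eta)$. Let $\event_i$ be the
  event that
  \begin{equation*}
    (\xi_1,\dots,\xi_i,s_{i+1},\dots,s_\eta)
  \end{equation*}
  is a solution. Thus $\Pr(\event_0)=1$ and $\Pr(\event_\eta)=p$.

  Condition on any values of $\xi_1,\dots,\xi_{i-1}$ for which
  $\event_{i-1}$ holds. For each sink $\beta$, select $r$ incoming edges
  from which it decodes in that solution. Now let the $i$-th vector
  vary. By Lemma \ref{lem:affine}, the corresponding determinant is an
  affine function $\ell_\beta$ of this vector, with
  $\ell_\beta(s_i)\neq0$. The event $\event_i$ holds whenever
  \begin{equation}\label{eq:step}
    \ell_1(\xi_i)\,\ell_2(\xi_i)\cdots\ell_d(\xi_i)\neq0.
  \end{equation}
  The vector $\xi_i$ is still uniform, and a nonzero affine function
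  vanishes with probability at most $1/q$. So (\ref{eq:step}) has
  probability at least $1-d/q$. Therefore
  $\Pr(\event_i)\geq(1-d/q)\Pr(\event_{i-1})$ for each $i$, which gives
  $p\geq(1-d/q)^\eta$.
\end{IEEEproof}

For $d\geq q$, only the estimate for (\ref{eq:step}) changes. The next
lemma is classical \cite{KasLin68} (see also \cite{AloFur93}), and we
give a standard proof by slicing.

\begin{lemma}\label{lem:rm}
  Let $P\in\FF_q[u_1,\dots,u_k]$ have total degree at most $d$ and be
  nonzero at some point of $\FF_q^k$. Then $P$ is nonzero on at least a
  fraction $\delta_q(d)$ of $\FF_q^k$.
\end{lemma}
\begin{IEEEproof}
  By (\ref{eq:delta}), $\delta_q(n+1)/\delta_q(n)=(q-b-1)/(q-b)$, where
  $b$ is the residue of $n$ modulo $q-1$. For $0\leq t\leq q-1$, any $t$
  consecutive ratios have distinct residues. Their product is therefore
  largest when the residues are $0,\dots,t-1$, and it then equals
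  $1-t/q$. Thus, for $0\leq t\leq\min(d,q-1)$,
  \begin{equation}\label{eq:ratio}
    \delta_q(d)\leq(1-t/q)\,\delta_q(d-t).
  \end{equation}

  We use induction on $k$, the case $k=0$ being trivial. Let $T$ be the
  set of $c\in\FF_q$ such that $P$ vanishes on the whole slice $u_k=c$,
  and put $t=|T|\leq q-1$. Dividing $P$ by $u_k-c$ for $c\in T$ leaves
  the remainder $P(u_1,\dots,u_{k-1},c)$, which is the zero function.
  The quotient has lower degree and still vanishes on the other slices
  in $T$. Repeating the division gives
  \begin{equation*}
    P=Q\prod_{c\in T}(u_k-c)
  \end{equation*}
  as functions on $\FF_q^k$, with $0\leq\deg Q\leq d-t$. On each of the
  $q-t$ remaining slices $Q$ is nonzero somewhere, and hence, by
  induction, on at least a fraction $\delta_q(d-t)$ of the slice. Now
  apply (\ref{eq:ratio}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:new}) for all $d$]
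  The product $\ell_1\cdots\ell_d$ has degree at most $d$ and is nonzero
  at $s_i$. By Lemma \ref{lem:rm}, (\ref{eq:step}) has probability at
  least $\delta_q(d)$. Hence
  $\Pr(\event_i)\geq\delta_q(d)\Pr(\event_{i-1})$ for each $i$.
\end{IEEEproof}

If sink $\beta$ cannot be reached from the $i$-th random edge, then
$\ell_\beta$ is a nonzero constant and may be dropped from
(\ref{eq:step}). So if that edge reaches $d_i$ sinks, the same proof
gives
\begin{equation*}
  p\geq\prod_{i=1}^{\eta}\delta_q(d_i).
\end{equation*}
In particular, (\ref{eq:claim}) does hold for solvable instances in
which each random edge reaches at most one sink.

\section{Example: The Butterfly Network}\label{sec:butterfly}
The example used to illustrate (\ref{eq:claim}) in
\cite[Section IV]{TauGra07} is itself a counterexample. We omit four
auxiliary edges that merely copy the sink inputs. Edges $1$ and $2$
carry the two messages, and both feed edges $3$ and $4$. Edge $3$ feeds
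$5$ and $6$, and edge $4$ feeds $7$ and $8$. Edges $6$ and $7$ feed the
bottleneck $9$, which feeds $10$ and $11$. The first sink observes $5$
and $10$, and the second observes $8$ and $11$. All coefficients
permitted on edges $3,\dots,11$ are random, so $\eta=9$.

With $D=f_{1,3}f_{2,4}-f_{1,4}f_{2,3}$, the two transfer matrices
satisfy
\begin{align*}
  \det M_1&=D\,f_{3,5}\,f_{4,7}\,f_{7,9}\,f_{9,10},\\
  \det M_2&=-D\,f_{4,8}\,f_{3,6}\,f_{6,9}\,f_{9,11}.
\end{align*}
Both sinks decode exactly when $D$ and eight further independent
coefficients are nonzero. Since $\Pr(D\neq0)=(1-q^{-1})(1-q^{-2})$,
\begin{equation*}
  p=\left(1-\frac{1}{q}\right)^{9}\left(1-\frac{1}{q^2}\right),
\end{equation*}
in agreement with \cite[Theorem 1]{GuaFu11}. This is positive and
smaller than (\ref{eq:claim}) for every $q$.

The example also shows where the argument of \cite{TauGra07} fails.
That argument forms nested matrices $C_\beta$ with
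$\det C_\beta=\pm\det M_\beta$. It then applies a Schwartz--Zippel bound
to the Schur complement determinant $\det C_2/\det C_1$, treating it as
a polynomial of degree $\deg\det C_2-\deg\det C_1$. Here
\begin{equation*}
  \frac{\det C_2}{\det C_1}=
  \pm\frac{f_{4,8}\,f_{3,6}\,f_{6,9}\,f_{9,11}}
          {f_{3,5}\,f_{4,7}\,f_{7,9}\,f_{9,10}}
\end{equation*}
is not a polynomial. The difference of degrees is zero, so the argument
would have the second sink decode with certainty once the first does.
The true conditional probability is $(1-1/q)^4$.

\section{Extremal Networks}\label{sec:extremal}
It remains to show that (\ref{eq:new}) cannot be improved. We arrange
for each sink to forbid one value of one coefficient on every random
edge.

\begin{IEEEproof}[Proof of the equality statement in Theorem \ref{thm:main}]
  Let $k=\lceil d/(q-1)\rceil$. List the pairs
  $(j,c)\in\{1,\dots,k\}\times(\FF_q\setminus\{1\})$ in nondecreasing
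  order of $j$, and let $(j_\beta,c_\beta)$, $1\leq\beta\leq d$, be the
  first $d$ of them.

  Take $r=\eta k$ messages $X_{ij}$, where $1\leq i\leq\eta$ and
  $1\leq j\leq k$. Each is sent from its source to a node that
  distributes copies of it. For each $i$, one node collects
  $X_{i1},\dots,X_{ik}$ and sends
  \begin{equation*}
    W_i=\sum_{j=1}^{k}\xi_{ij}X_{ij}
  \end{equation*}
  over a random edge to another copying node. There are no other random
  edges. For each $i$, sink $\beta$ receives the $k-1$ messages $X_{ij}$
  with $j\neq j_\beta$. It also receives $W_i-c_\beta X_{ij_\beta}$ from
  a node with inputs $W_i$ and $X_{ij_\beta}$. The network is acyclic,
  and each sink has $r$ incoming edges.

  After subtracting the messages it knows, sink $\beta$ is left with
  $(\xi_{ij_\beta}-c_\beta)X_{ij_\beta}$ for each $i$. It therefore
  decodes if and only if $\xi_{ij_\beta}\neq c_\beta$ for all $i$.
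  Setting every $\xi_{ij}=1$ gives a solution. With $a,b$ as in
  (\ref{eq:delta}), success requires that on each random edge the first
  $a$ coefficients equal $1$ and, if $b>0$, that the next one avoids $b$
  given values. These conditions are also sufficient, so
  $p=\left(q^{-a}(1-b/q)\right)^\eta$.
\end{IEEEproof}

This construction uses fixed coefficients, and we do not claim that
(\ref{eq:new}) is sharp when every coefficient is random. However,
(\ref{eq:claim}) can fail by an arbitrarily large factor in that
setting too. Let a source with two messages feed $n=q+1$ relays, and
attach a sink to each pair of relays. Make all $\eta=n+n(n-1)=n^2$ edges
fully random. Decoding succeeds exactly when the $n$ coding vectors
leaving the source span the $n$ different lines of $\FF_q^2$, and all
$n(n-1)$ relay coefficients are nonzero. Thus
\begin{align*}
  p&=n!\left(\frac{q-1}{q^2}\right)^{n}
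     \left(1-\frac{1}{q}\right)^{n(n-1)}\\
   &=\frac{(q+1)!}{q^{q+1}}\left(1-\frac{1}{q}\right)^{\eta},
\end{align*}
and the first factor tends to zero as $q$ grows. Nor does it help to let
the exponent count random coefficients rather than edges. There are
$n^2+n$ of these, and for $q=4$ the ratio of $p$ to $(1-1/q)^{n^2+n}$ is
$120/243$.

\section{Concluding remarks}
Over all solvable acyclic instances with $d$ sinks and $\eta$ random
edges, with fixed coefficients allowed, the least success probability
is exactly $\delta_q(d)^\eta$. This is at most $1/2$ when $d\geq q$ and
$\eta\geq1$. Hence a target probability $p_0\in(1/2,1)$ is guaranteed
for all such instances if and only if
\begin{equation*}
  q\geq\frac{d}{1-p_0^{1/\eta}}.
\end{equation*}
The factor $d$, which (\ref{eq:claim}) would have removed, is therefore
necessary. Any reduction in field size must use information about the
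network beyond $d$ and $\eta$.

\end{document}
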